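\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\EM}{\textup{\textsc{Exact Matching}}}

\title{Batch machines of capacity two with a compatibility graph\\ and few distinct processing times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study makespan minimization on $m$ identical batch machines of capacity two with a common setup time. Two jobs may share a batch only if they are adjacent in a graph $G=(V,E)$, and a batch lasts as long as its longest job. For $n$ jobs with two distinct processing times, Bouakaz and Boudhar solved the case $m=2$ in $O(n^9)$ time. We solve it for every $m\ge2$, given in the input, in deterministic time $O(\sqrt n\,(n+|E|)\log n\log m)$. For any fixed number $k$ of processing times we give a randomized polynomial algorithm, even when $m$ and the multiplicities of the jobs are written in binary. For each fixed $k\ge3$ and $m\ge2$, a deterministic polynomial algorithm exists if and only if \EM{} is in P. Finally, the problem on two machines is W[1]-hard with parameter $k$.
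\end{abstract}

\noindent\textbf{Keywords:} batch scheduling, compatibility graph, makespan, exact matching, high multiplicity

\section{Introduction}

A batch machine, such as an oven, treats several jobs in one run. When only certain jobs tolerate each other, a planner has to decide both how to group the jobs and how to spread the groups over the machines. The two decisions interact, because a grouping of least total duration may be impossible to balance.

Formally, jobs $J_1,\dots,J_n$ with positive integer processing times $p_1,\dots,p_n$ are the vertices of a compatibility graph $G=(V,E)$. The capacity is $b=2$, so a batch is a single job or a pair of adjacent jobs. Its duration is the largest processing time in it. The batches run without preemption on $m$ identical machines, and consecutive batches on a machine are separated by an integer setup time $s\ge0$. The objective is the makespan $C_{\max}$. As in \cite{BB}, the problem is written $Bm,\max|G,b=2,s|C_{\max}$. We write $B$ in place of $Bm$ when $m$ belongs to the input, and add $\#p\le k$ when the processing times take at most $k$ values.

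The main theorem of Bouakaz and Boudhar \cite{BB} solves the case of two machines and two processing times in $O(n^9)$ time. They close by asking about three processing times with job multiplicities. We prove the following results for arbitrary compatibility graphs.
\begin{itemize}
\item With two processing times and any $m\ge2$, the problem reduces to $O(\log m)$ weighted matchings (Theorem~\ref{thm:two}). For two machines, the bound $O(n^9)$ becomes $O(n^{2.5}\log n)$.
\item With $k$ processing times and any $m$, there is a randomized algorithm whose exponent is $O(k)$ (Theorem~\ref{thm:k}). For fixed $k$, randomized polynomial time is also achieved with binary multiplicities (Theorem~\ref{thm:hm}). So the case of three values is not NP-hard unless $\mathrm{NP}=\mathrm{RP}$.
\item For fixed $k\ge3$ and $m\ge2$, removing the randomness is equivalent to placing \EM{} in P (Theorem~\ref{thm:em}). Under the Exponential Time Hypothesis (ETH), no deterministic algorithm has exponent $o(k)$, even on two machines (Theorem~\ref{thm:eth}).
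\end{itemize}

Section~2 reviews earlier work and the tools taken from it. Section~3 contains the algorithms and the lower bounds, and Section~4 concludes.

\section{Literature review}

Parallel batching is surveyed by Fowler and M\"onch \cite{FM}. Compatibility graphs on a single batch machine were studied by Boudhar and Finke \cite{BF}, who solved the case $b=2$ by weighted matching, and by Finke et al.\ \cite{FJQS} for interval graphs. Bouakaz and Boudhar \cite{BB} added setup times and parallel machines. Their two-machine algorithm starts from an optimal single-machine solution and tries to modify it when its number of batches is odd. Theorem~\ref{thm:two} keeps this starting point, and divisibility by $m$ takes the place of parity. We know of no later improvement of their result.

When $G$ has no edges, the problem is $P||C_{\max}$. With $k$ processing times, this is solved by dynamic programming in $n^{O(k)}$ steps \cite{Leung}. With binary multiplicities, polynomial algorithms are due to McCormick, Smallwood and Spieksma \cite{MSS} for $k=2$ and to Goemans and Rothvoss \cite{GR} for every fixed $k$. A preprint of Koana and Kumabe \cite{KK} gives a fixed-parameter algorithm. By Theorem~\ref{thm:eth}, this last result does not extend to compatibility graphs unless $\mathrm{FPT}=\mathrm{W}[1]$.

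\EM{} asks whether a graph with red and blue edges has a perfect matching with a prescribed number of red edges. It was posed by Papadimitriou and Yannakakis \cite{PY}. Mulmuley, Vazirani and Vazirani \cite{MVV} gave a randomized polynomial algorithm that finds such a matching, if there is one, with probability at least $1/2$. Recent preprints announce a deterministic polynomial algorithm for bipartite graphs \cite{Du} and a deterministic subexponential one for general graphs \cite{Goel}. To our knowledge, membership in P is open.

Berstein and Onn \cite{BO} optimize nonlinear functions of a few matching weights by listing the attainable weight vectors, and Theorem~\ref{thm:k} applies this idea directly. Lassota and Ligthart \cite{LL} study matching integer programs with a few extra rows with small coefficients. They obtain randomized algorithms through proximity, and prove W[1]-hardness in the number of rows. Our Lemmas~\ref{lem:prox} and~\ref{lem:member} are instances of that approach; the proofs we include use arguments from \cite{CGST,EHK}. These lemmas test a single weight vector, whereas binary multiplicities allow exponentially many. The additional step is Lemma~\ref{lem:cover}. It borrows the enumeration of the vertices of a projection from \cite{OR}, and the use of geometrically growing cells from \cite{GR}.

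\section{Complexity results}

The \emph{length} of a batch is its duration plus $s$, and the length of job $J_i$ is $p_i+s$. The \emph{load} of a machine is the total length of its batches. The makespan equals the maximum load minus $s$, so we minimize the maximum load. A \emph{batching} is a partition of the jobs into batches. Batchings correspond to matchings $M$ of $G$, and $M$ gives $n-|M|$ batches. We may assume $m\le n$.

\subsection{Case of two processing times}

Let the processing times be $p<q$. In this subsection an arithmetic operation on the input numbers counts as one step. We use three known results.
\begin{itemize}
\item[(R1)] In a graph with $n'$ vertices, $e'\ge n'$ edges and integer weights of absolute value at most $w$, a maximum weight matching or maximum weight perfect matching can be found in $O(e'\sqrt{n'}\log(n'w))$ time \cite{DPS}.
\item[(R2)] There is an explicit acyclic digraph with $n$ inputs, $n$ outputs and $O(n)$ vertices and arcs in which, for every $r$, any $r$ inputs are joined to any $r$ outputs by $r$ vertex-disjoint paths \cite{GG}. It is called a superconcentrator.
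\item[(R3)] $P||C_{\max}$ with two job lengths is solvable in time polynomial in the binary size of the lengths, their multiplicities and $m$ \cite{MSS,GR}.
\end{itemize}
The notation is as follows.
\begin{itemize}
\item $\alpha=p+s$ and $\beta=q+s$ are the lengths of a \emph{short} and of a \emph{long} batch, and $\delta=\beta-\alpha$.
\item An integer $t$ is \emph{admissible} if some batching has exactly $t$ batches. The admissible integers form an interval ending at $n$.
\item $\ell(t)$ is the least number of long batches in a batching with $t$ batches.
\item $\Phi(t)$ is the least maximum load with which $\ell(t)$ long and $t-\ell(t)$ short batches can be placed on the $m$ machines.
\item $t^*$ minimizes the total length $F(t)=\alpha t+\delta\ell(t)$, and $c=\lfloor t^*/m\rfloor$.
\item If $m$ does not divide $t^*$, then $t^+$ maximizes
\[
\rho(t)=\frac{t-\ell(t)}{t-mc}\qquad\text{over}\qquad I=\{t^*,\dots,\min(n,m(c+1))\}.
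\]
\end{itemize}
Turning a long batch into a short one never increases a load. The optimal maximum load is therefore $\min_t\Phi(t)$.

\begin{theorem}\label{thm:two}
For $m\ge2$ given in the input, Algorithm~\ref{alg:two} solves $B,\max|G,b=2,p_i\in\{p,q\},s|C_{\max}$ in deterministic time $O(\sqrt n\,(n+|E|)\log n\log m)$.
\end{theorem}

\begin{algorithm}[ht]
\caption{Two processing times}\label{alg:two}
\KwIn{$G$, the processing times, $s$, $m$}
\KwResult{an optimal schedule}
\begin{enumerate}
\item Replace $\alpha$ and $\delta$ by equivalent integers in $\{1,\dots,2n\}$, as explained below.
\item Give weight $\beta$ to the edges between two jobs of time $q$, and weight $\alpha$ to the others. Find a maximum weight matching $M$ and set $t^*=n-|M|$.
\item If $m$ divides $t^*$, the only candidate is $t^*$. Otherwise find $t^+$ by binary search; the candidates are $t^*$, $t^+$ and, if it is admissible, $mc$.
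\item For each candidate $t$, find a batching with $t$ batches of which $\ell(t)$ are long, and schedule it by (R3). Return the best schedule.
\end{enumerate}
\end{algorithm}

The proof rests on two lemmas, which hold for all $\alpha,\delta>0$.

\begin{lemma}\label{lem:ell}
The function $\ell$ is convex on the admissible integers. Given $t\le n$, one can decide whether $t$ is admissible, and if so find a batching that attains $\ell(t)$, in $O(\sqrt n\,(n+|E|)\log n)$ time.
\end{lemma}

\begin{proof}
Let $V_q$ be the set of jobs of time $q$, and $E_q$ the set of edges inside $V_q$. A matching $M$ gives $|V_q|-|M\cap E_q|$ long batches.

Take matchings that attain $\ell(t-1)$ and $\ell(t+1)$. The first has two more edges than the second, so some component of their symmetric difference is a path with one more edge from the first. Exchanging the edges of this path gives two matchings with $t$ batches each and the same total number of edges in $E_q$. Hence $2\ell(t)\le\ell(t-1)+\ell(t+1)$.

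A batching with $t$ batches leaves exactly $r=2t-n$ jobs unmatched, so we reject $t$ if $r<0$. Otherwise we attach to $G$ the digraph of (R2), as follows. Each of its vertices $w$ becomes an edge $w^-w^+$, and each arc $(v,w)$ becomes an edge $v^+w^-$. Job $J_i$ is joined to $w^-$, where $w$ is the $i$th input. For each of the first $r$ outputs $w$, a new pendant vertex is joined to $w^+$.

In a perfect matching of this graph, $r$ of the vertices $w^+$ are matched to pendant vertices, and the others to vertices $v^-$. So exactly $r$ vertices $v^-$ are matched to jobs, and the restriction to $G$ leaves $r$ jobs unmatched. Conversely, suppose a matching of $G$ leaves $r$ jobs unmatched. Join their inputs to the first $r$ outputs by disjoint paths. Add to the matching the edges from these jobs to their inputs, the edges that represent arcs of the paths, the pendant edges, and $w^-w^+$ for every $w$ off the paths. The result is a perfect matching.

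It remains to apply (R1) with weight $1$ on $E_q$ and $0$ elsewhere. The graph has $O(n)$ vertices and $O(n+|E|)$ edges.
\end{proof}

\begin{lemma}\label{lem:three}
If $m$ divides $t^*$, then $t^*$ minimizes $\Phi$. Otherwise one of $t^*$, $mc$ and $t^+$ is admissible and minimizes $\Phi$.
\end{lemma}

\begin{proof}
Let $T=\min\Phi$, and let $t$ be a minimizer of $\Phi$ closest to $t^*$. Suppose $t\ne t^*$. Place $t$ batches, $\ell(t)$ of them long, with all loads at most $T$. Let $c_i$ be the number of batches on machine $i$. In both cases below we find that $m$ does not divide $t^*$.

\medskip\noindent\textbf{Case 1: $t<t^*$.} Put $d=\ell(t)-\ell(t+1)$. As $F$ is convex, $F(t+1)\le F(t)$, that is, $d\delta\ge\alpha$.

Suppose that $\alpha(c_i+1)\le T$ for some machine $i$. Turn $d$ long batches into short ones, taking as many of them as possible from machine $i$, and add a short batch to that machine. If machine $i$ had at least $d$ long batches, its load changes by $\alpha-d\delta\le0$. Otherwise its new load is $\alpha(c_i+1)\le T$. Thus $\Phi(t+1)\le T$, contrary to the choice of $t$.

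Therefore $\alpha c_i\le T<\alpha(c_i+1)$ for all $i$. Every machine has $c'=\lfloor T/\alpha\rfloor$ batches, and $t=mc'$. Moreover,
\[
\alpha t^*\le F(t^*)\le F(t)\le mT<\alpha m(c'+1).
\]
So $mc'<t^*<m(c'+1)$, which gives $c'=c$ and $t=mc$.

\medskip\noindent\textbf{Case 2: $t>t^*$.} Put $d=\ell(t-1)-\ell(t)$. Now $F(t-1)\le F(t)$, that is, $d\delta\le\alpha$.

If $d<0$, we can delete one long batch and shorten $-d-1$ others. If $d\ge0$ and some machine has at least $d+1$ short batches, we can replace $d+1$ of them by $d$ long ones, changing its load by $d\delta-\alpha\le0$. Either operation would give $\Phi(t-1)\le T$. Hence $d\ge0$, and each machine has at most $d$ short batches. It follows that
\[
T\ge\beta c_i-d\delta\ge\beta c_i-\alpha>\beta(c_i-1).
\]
With $c'=\lfloor T/\beta\rfloor$, we get $c_i\le c'+1$ for all $i$. Also $t^*>mc'$, since otherwise $\Phi(t^*)\le\beta c'\le T$. So $mc'<t^*<t\le m(c'+1)$, which gives $c'=c$ and $t\in I$.

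Let $\sigma=\min(c+1,\lfloor\rho(t^+)\rfloor)$. At least $t-mc$ machines have $c+1$ batches, and there are $t-\ell(t)$ short batches in all. One of these machines therefore has at most $\min(c+1,\lfloor\rho(t)\rfloor)\le\sigma$ short batches. Hence
\[
\beta(c+1)-\delta\sigma\le T .
\]
Now take $t^+$ batches, $\ell(t^+)$ of them long. Give $c+1$ batches, at least $\sigma$ of them short, to each of $t^+-mc$ machines. This is possible because $\sigma\le\rho(t^+)$. Give $c$ batches to each other machine, whose load is then at most $\beta c\le T$. This shows that $\Phi(t^+)\le T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Every load has the form $\alpha i+\delta j$ with $0\le i,j\le n$. The comparison of two loads thus depends only on the position of $\theta=\alpha/\delta$ among the fractions $i/j$ with $0\le i\le n$ and $1\le j\le n$. If $\theta$ is such a fraction, Step~1 keeps it. If $\theta>n$, it is replaced by $n+1$. Otherwise it is replaced by $(i+i')/(j+j')$, where $i/j$ and $i'/j'$ are the nearest fractions on either side. These are found in $O(n)$ steps by trying each denominator. The numerator and denominator become the new $\alpha$ and $\delta$, and $\beta=\alpha+\delta$. The optimal schedules do not change.

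The total length of a batching is the total length of the jobs minus the weight of its matching. So Step~2, which is the single-machine algorithm of \cite{BB}, finds a minimizer $t^*$ of $F$.

For Step~3, write $S(t)=t-\ell(t)$ and $u=t-mc>0$. The difference $\rho(t)-\rho(t+1)$ has the sign of $\psi(t)=(u+1)S(t)-uS(t+1)$. By Lemma~\ref{lem:ell},
\[
\psi(t+1)-\psi(t)=(u+1)\bigl(2S(t+1)-S(t)-S(t+2)\bigr)\ge0 .
\]
We may thus take for $t^+$ the first $t$ with $t,t+1\in I$ and $\psi(t)\ge0$, or $\max I$ if there is none. Since $|I|\le m$, binary search finds it with $O(\log m)$ evaluations of $\ell$.

The returned schedule is optimal by Lemma~\ref{lem:three}. Step~2 and each evaluation of $\ell$ take $O(\sqrt n\,(n+|E|)\log n)$ time. After Step~1, each call to (R3) takes $(\log n)^{O(1)}$ time, and the schedule is written out in $O(n)$ time.
\end{proof}

Both extra candidates are needed, as two examples with $p=5$, $q=8$ and $s=0$ show. For a path with times $5,8,8,5,5,8,8,5$ on four machines, $t^*=5$ gives makespan $10$ and $mc=4$ gives $8$. For a path with times $5,8,8,5$ and an isolated job of time $8$ on two machines, $t^*=3$ gives $16$ and $t^+=4$ gives $13$.

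\subsection{Case of $k$ processing times}

Let $a=(a_1,\dots,a_k)$ list the possible batch lengths. The \emph{profile} of a batching is the vector $z\in\Z^k$ in which $z_i$ counts the batches of length $a_i$. We write $L$ for the binary size of the instance.

Our randomized algorithms use randomness only to answer \EM{} queries by \cite{MVV}. With each query repeated polynomially often, they always return a feasible schedule, and it is optimal with probability at least $1-2^{-L}$. A decision procedure for \EM{} would serve equally well, since a matching can be recovered by deleting edges one at a time.

\begin{theorem}\label{thm:k}
The problem $B,\max|G,b=2,\#p\le k,s|C_{\max}$ reduces, in deterministic time $n^{O(k)}L^{O(1)}$, to $n^{O(k)}$ instances of \EM{} of size $n^{O(k)}$. It is therefore solvable in randomized time $n^{O(k)}L^{O(1)}$.
\end{theorem}

\begin{proof}
We first test whether a given $z\in\Z^k_{\ge0}$ is a profile. The number of single-job batches must be $r=2\sum_i z_i-n$, so we reject unless $0\le r\le n$. Add $r$ new vertices, each adjacent to all jobs. Every edge now represents a batch, and the perfect matchings represent the batchings with $r$ single-job batches. Give an edge the weight $(n+1)^{i-1}$ if its batch has length $a_i$. By uniqueness of digits in base $n+1$, the profile is $z$ exactly when the weight is $\sum_i z_i(n+1)^{i-1}$.

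Replace each edge of weight $w$ by a path of $2w-1$ edges, alternately red and blue, with red edges at both ends. A perfect matching uses on this path either all $w$ red edges, covering both ends, or all the blue edges, covering neither end. The test is thus one instance of \EM{} of size $n^{O(k)}$.

Next, let $\Phi_j(z)$ be the least maximum load of the batches counted by $z$ on $j$ machines. Then $\Phi_1(z)=a\cdot z$, and
\[
\Phi_j(z)=\min_{u\in\Z^k,\ 0\le u\le z}\ \max\{a\cdot u,\ \Phi_{j-1}(z-u)\}.
\]
Compute these values for $j\le m$ and $z\in\{0,\dots,n\}^k$, test every such $z$, and choose a profile that minimizes $\Phi_m$.
\end{proof}

\subsection{Case of job multiplicities}

In the problem \emph{with multiplicities}, $G$ has $N$ vertices, and vertex $v$ stands for $\mu_v$ identical jobs. An edge $uv$ makes all jobs of type $u$ compatible with all jobs of type $v$. A loop at $v$ makes the jobs of type $v$ compatible with each other. The numbers $\mu_v$ and $m$ are written in binary, and $N$ is not bounded. Thus $n=\sum_v\mu_v$ may be exponential in $L$.

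A schedule is described by the number of batches of each type and by a list of machine configurations with their frequencies. A configuration gives the number of batches of each length on a machine. This description suffices because batches of equal length are interchangeable.

\begin{corollary}\label{cor:two}
With two processing times, the problem with multiplicities is solvable in deterministic polynomial time.
\end{corollary}

\begin{proof}
Add a vertex of multiplicity $2t-n$ that is adjacent to all types and represents the empty places. Computing $\ell(t)$ is then a minimum weight perfect $b$-matching problem, which is polynomial for binary degrees, also with loops \cite[Chapters 32 and 36]{Sch}. Find $t^*$ by binary search on the convex function $F$, and run Steps~3 and~4 of Algorithm~\ref{alg:two} with the original lengths.
\end{proof}

For more processing times we need the following notation.
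\begin{itemize}
\item $\cB$ is the set of batch types (single vertices, edges and loops), and $D=|\cB|$.
\item $A$ is the $N\times D$ matrix whose entry $A_{ve}$ is the number of jobs of type $v$ in a batch of type $e$.
\item $W$ is the $k\times D$ matrix with $W_{ie}=1$ if $e$ has length $a_i$, and $W_{ie}=0$ otherwise.
\item $X=\{x\in\R^{\cB}:Ax=\mu,\ x\ge0\}\subseteq[0,n]^{\cB}$. Its integer points are the batchings.
\item $\cZ=\{Wx:x\in X\cap\Z^{\cB}\}$ is the set of profiles.
\item $\gamma=2N+1$ and $\Delta=D\gamma(2k\gamma+1)^k$. For fixed $k$, both are polynomial in $N$.
\end{itemize}
We also use the theorem of Goemans and Rothvoss \cite{GR}.
\begin{itemize}
\item[(R4)] Let the dimension $d$ be fixed, and let $P,Q\subseteq\R^d$ be rational polytopes given by inequalities. In polynomial time one can find a nonnegative integer combination of points of $P\cap\Z^d$ that lies in $Q$, or decide that there is none. The combination uses at most $2^{2d+1}$ distinct points.
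\end{itemize}

\begin{theorem}\label{thm:hm}
For every fixed $k$, the problem $B,\max|G,b=2,\#p\le k,s|C_{\max}$ with multiplicities is solvable in deterministic polynomial time with an oracle for \EM{}. It is therefore solvable in randomized polynomial time.
\end{theorem}

There may be too many profiles to list. Instead, we cover $\cZ$ by polynomially many simple pieces, on each of which membership in $\cZ$ is constant. Algorithm~\ref{alg:hm} then needs only one membership test per piece.

\begin{algorithm}[ht]
\caption{Job multiplicities}\label{alg:hm}
\KwIn{$G$, $\mu$, the processing times, $s$, $m$, an integer $T\ge0$}
\KwResult{a schedule of maximum load at most $T$, if there is one}
\begin{enumerate}
\item Compute the pieces of Lemma~\ref{lem:cover}.
\item In each piece, use (R4) to look for one vector $z$ that is a sum of $m$ vectors $u\in\Z^k_{\ge0}$ with $a\cdot u\le T$.
\item Test each vector found by Lemma~\ref{lem:member}. If one is a profile, return its batching and its configurations. Otherwise report that $T$ is infeasible.
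\end{enumerate}
\end{algorithm}

A vector $g$ \emph{conforms} to $y$ if $g_ey_e>0$ whenever $g_e\ne0$. A \emph{Graver element} of an integer matrix is a nonzero integer vector of its kernel that is not the sum of two nonzero integer kernel vectors conforming to it. By induction on the $\ell_1$ norm, every integer kernel vector is a sum of Graver elements that conform to it.

For a matrix with $D$ columns, every rational kernel vector $y$ also has a \emph{conformal decomposition} $y=\sum_i\lambda_ig_i$ with at most $D$ terms, where $\lambda_i>0$ and the $g_i$ are Graver elements conforming to $y$. To obtain it, take a Graver element conforming to an integer multiple of $y$, subtract from $y$ the largest multiple of it that reverses no sign, and repeat. The support shrinks at each step.

\begin{lemma}\label{lem:prox}
\textup{(a)} Every Graver element $g$ of $A$ satisfies $\|Wg\|_\infty\le\|g\|_1\le\gamma$.

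\textup{(b)} Let $\bar x\in\Q^{\cB}$ and $y\in\Z^{\cB}$ satisfy $A\bar x=Ay$ and $W\bar x=Wy$. Then there is $x\in\Z^{\cB}$ with $Ax=Ay$, $Wx=Wy$ and $\|x-\bar x\|_1\le\Delta$, such that each $x_e$ lies between $\bar x_e$ and $y_e$.
\end{lemma}

\begin{proof}
(a) The first inequality holds because the columns of $W$ are unit vectors. For the second, take $|g_e|$ copies of each $e\in\cB$, signed as $g_e$. A single-job batch is regarded as an edge with only one end. Since $Ag=0$, the positive and negative ends at each vertex can be paired. This splits the copies into trails of alternating signs, each of which is closed or has a one-ended edge at both extremities. Each trail gives a kernel vector conforming to $g$, so there is only one trail.

If this trail passed through a vertex twice, arriving with the same sign both times, the part between the two passages would give a smaller nonzero kernel vector that can be split off from $g$. So there are at most $2N$ passages, and at most $2N+1$ edges.

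(b) Let $h$ be a Graver element of the stacked matrix $\binom AW$. Write $h=g_1+\dots+g_r$ with Graver elements of $A$ that conform to $h$. The vectors $Wg_i$ sum to zero and have maximum norm at most $\gamma$. By the Steinitz lemma \cite{GS}, such vectors in $\R^k$ can be ordered so that all partial sums have norm at most $k\gamma$. The $r$ partial sums are distinct, since otherwise a nonempty proper subsum of the $g_i$ could be split off from $h$. Hence $r\le(2k\gamma+1)^k$ and $\|h\|_1\le\Delta/D$.

Now take a conformal decomposition $y-\bar x=\sum_i\lambda_ih_i$ for the stacked matrix. The vector
\[
x=y-\sum_i\lfloor\lambda_i\rfloor h_i=\bar x+\sum_i(\lambda_i-\lfloor\lambda_i\rfloor)h_i
\]
has all the required properties.
\end{proof}

\begin{lemma}\label{lem:member}
For fixed $k$, given $z\in\Z^k$ and an oracle for \EM{}, one can find in polynomial time a batching with profile $z$, or decide that $z\notin\cZ$.
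\end{lemma}

\begin{proof}
Find by linear programming a point $\bar x\in X$ with $W\bar x=z$, and reject if there is none. Put $x^0_e=\max(0,\lceil\bar x_e\rceil-\Delta)$, so that $0\le\bar x_e-x^0_e\le\Delta$. By Lemma~\ref{lem:prox}(b), if $z\in\cZ$ then some batching $x\ge x^0$ has profile $z$.

Fix the batches counted by $x^0$. The remaining jobs are counted by $A(\bar x-x^0)$, so there are at most $2D\Delta$ of them. List them one by one, and apply the test in the proof of Theorem~\ref{thm:k} to the vector $z-Wx^0$.
\end{proof}

\begin{lemma}\label{lem:cover}
For fixed $k$, one can compute in deterministic polynomial time a family of sets $\Pi\cap(z^0+\Lambda)$, called pieces, where $\Pi\subseteq\R^k$ is a rational polytope, $z^0\in\Z^k$ and $\Lambda\subseteq\Z^k$ is a lattice, such that
\begin{itemize}
\item[\textup{(i)}] each piece is contained in $\cZ$ or disjoint from $\cZ$;
\item[\textup{(ii)}] the pieces cover $\cZ$.
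\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: the vertices of $WX$.} For each $\omega\in\Z^k$ with $\|\omega\|_\infty\le k!\gamma^k$, compute a point of $X$ that maximizes $\omega\cdot Wx$. Let $Y$ be the set of these polynomially many points. We claim that $WY$ contains every vertex $v$ of the polytope $WX$.

Choose a rational $x\in X$ with $Wx=v$. Let $\mathcal G$ consist of the Graver elements $g$ of $A$ with $g_e\ge0$ whenever $x_e=0$. Each of them is a feasible direction at $x$, and by conformal decomposition $X-x$ lies in the cone they generate. As $v$ is a vertex, the finite system
\[
\omega\cdot Wg\le-1\qquad(g\in\mathcal G,\ Wg\ne0)
\]
has a real solution. Its coefficients are integers of absolute value at most $\gamma$. Apply Cramer's rule on a minimal face of its solution set and clear the denominator. This gives an integer solution with $\|\omega\|_\infty\le k!\gamma^k$. For this $\omega$, the only maximizer on $WX$ is $v$, which proves the claim.

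\medskip\noindent\textbf{Step 2: cells.} Let $J=\lceil\log_2((k+1)n)\rceil$. Cover $[0,1]$ by the interval $[0,2^{-J}]$ and the intervals $[2^{-j},2^{-j+1}]$ for $1\le j\le J$. For each choice of points $y^0,\dots,y^k\in Y$ and of intervals $I_0,\dots,I_k$ from this list, repetitions allowed, define the cell
\[
C=\Bigl\{\sum_{i=0}^k\lambda_iy^i:\ \lambda_i\in I_i,\ \sum_{i=0}^k\lambda_i=1\Bigr\}\subseteq X .
\]
There are polynomially many cells. By Step~1 and Carath\'eodory's theorem, the polytopes $WC$ cover $WX$. Their inequality descriptions can be computed in polynomial time, because $k$ is fixed.

Two numbers $\lambda,\lambda'$ of the same interval satisfy $\lambda'\le2\lambda+2^{-J}$. Hence $x'_e\le2x_e+1$ for all $x,x'\in C$ and $e\in\cB$. For each nonempty cell, compute a rational point $\hat x\in C$ and put $S=\{e:\hat x_e\ge2\Delta+1\}$. Every $x\in C$ then satisfies
\begin{equation}\label{eq:cell}
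x_e\ge\Delta\quad(e\in S),\qquad 0\le x_e\le4\Delta+3\quad(e\notin S).
\end{equation}
Define
\[
\Lambda=\{Wg:\ g\in\Z^{\cB},\ Ag=0,\ g_e=0\text{ for }e\notin S\}.
\]
A basis of $\Lambda$ is obtained in polynomial time from Hermite normal forms. The pieces of $C$ are the sets $WC\cap(z^0+\Lambda)$, where $z^0$ runs over the integer vectors with
\[
\|z^0-W\hat x\|_\infty\le D\gamma(4\Delta+3).
\]
Their number is polynomial.

\medskip\noindent\textbf{Step 3: proof of (i).} Let $z$ and $z'$ lie in the same piece, and let $x$ be a batching with profile $z$. Write $z'-z=Wg$ with $g$ as in the definition of $\Lambda$. The integer vector $y=x+g$ satisfies $Ay=\mu$ and $Wy=z'$, and it is nonnegative outside $S$.

Choose a rational $\bar x\in C$ with $W\bar x=z'$, and let $x'$ be given by Lemma~\ref{lem:prox}(b) for $\bar x$ and $y$. For $e\notin S$, the entry $x'_e$ lies between two nonnegative numbers. For $e\in S$, we have $x'_e\ge\bar x_e-\Delta\ge0$ by \eqref{eq:cell}. So $x'$ is a batching with profile $z'$.

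\medskip\noindent\textbf{Step 4: proof of (ii).} Let $z\in\cZ$. Choose a cell $C$ and a rational $x\in C$ with $Wx=z$. Take a conformal decomposition $x-\hat x=\sum_i\lambda_ig_i$ for the matrix $A$. If $g_i$ has a nonzero entry outside $S$, then $\lambda_i\le4\Delta+3$ by \eqref{eq:cell}. For every other $i$, the vector $\lfloor\lambda_i\rfloor Wg_i$ belongs to $\Lambda$.

Subtracting these lattice vectors from $z$ leaves an integer vector $z^0$. The difference $z^0-W\hat x$ is a combination of at most $D$ vectors $Wg_i$ with coefficients in $[0,4\Delta+3]$. By Lemma~\ref{lem:prox}(a), its norm is at most $D\gamma(4\Delta+3)$. Hence $z$ lies in a piece of $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hm}]
Consider Step~2 of Algorithm~\ref{alg:hm} for a piece $\Pi\cap(z^0+\Lambda)$. Let the columns of $H$ be a basis of $\Lambda$. They are independent and $\Pi\subseteq[0,n]^k$. So Cramer's rule gives an integer $U$ of polynomial binary size such that $z^0+H\eta\in\Pi$ implies $\|\eta\|_\infty\le U$. Apply (R4), in dimension at most $2k+1$, to
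\begin{align*}
P&=\{(u,1,\eta):\ u\ge0,\ a\cdot u\le T,\ \|\eta\|_\infty\le U\},\\
Q&=\{(z,m,\eta):\ z\in\Pi,\ z=z^0+H\eta\}.
\end{align*}
A sum of integer points of $P$ that lies in $Q$ has exactly $m$ terms, and its first component lies in the piece. Conversely, if a point $z^0+H\eta$ of the piece is a sum of $m$ configurations of load at most $T$, we obtain such a sum by attaching $\eta$ to one configuration and $0$ to the others.

Any schedule returned by the algorithm has maximum load at most $T$. Suppose conversely that such a schedule exists. By (ii), its profile lies in some piece, so Step~2 finds a vector in that piece. By (i), this vector is also a profile, so Step~3 succeeds. A binary search over the integers $T\le n\max_ia_i$ completes the proof.
\end{proof}

This proof uses only the fact that the batches have at most $k$ lengths. In the second model of \cite{BB}, a batch lasts for the sum of its processing times, and $k$ processing times give at most $k(k+3)/2$ lengths. Theorem~\ref{thm:hm} therefore holds in that model too.

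\subsection{Lower bounds for three or more processing times}

Both reductions use the same construction, with jobs listed individually. Given lengths $K^-<K<K^+$, a \emph{block} is a path of six jobs of lengths
\[
K^+,\ K^+,\ K,\ K^-,\ K^-,\ K .
\]
A \emph{chain} of $w$ blocks joins two jobs $u,v$ of length $K$ by a path whose interior consists of $w$ consecutive blocks. The interior jobs have no other neighbours. In a matching that covers all of them, the chain is in one of two states.
\begin{itemize}
\item \emph{Idle}: its edges cover neither $u$ nor $v$. Each block gives batches of lengths $K^+,K,K$.
\item \emph{Active}: its edges cover both $u$ and $v$. Each block gives batches of lengths $K^+,K^+,K^-$, and one further batch, of length $K$, contains $v$.
\end{itemize}

\begin{theorem}\label{thm:em}
For every fixed $m\ge2$, \EM{} reduces in polynomial time to the decision version of $Bm,\max|G,b=2,p_i\in\{1,2,4\},s|C_{\max}$.

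Consequently, for fixed $k\ge3$ and $m\ge2$, the problem $Bm,\max|G,b=2,\#p\le k,s|C_{\max}$ has a deterministic polynomial algorithm if and only if \EM{} is in \textup{P}. The same holds with $m$ in the input, and with multiplicities.
\end{theorem}

\begin{proof}
The second statement follows from the first and Theorem~\ref{thm:hm}. For the first, let the graph $H$ have $2h$ vertices and $R$ red edges, and let $r\le R$ be the required number of red edges. We may assume $r\ge1$, by adding a disjoint red edge and increasing $r$. Put
\[
K=2R+3r,\qquad s=K-2,\qquad c=2R+h,\qquad T=(c+1)K-r=cK+2(R+r).
\]
The processing times $1,2,4$ give the lengths $K^-=K-1$, $K$ and $K^+=K+2$.

Give length $K$ to the vertices of $H$, keep the blue edges, and replace each red edge by a chain of one block. Call this graph $H'$. Perfect matchings of $H$ with $j$ red edges correspond to perfect matchings of $H'$ with $j$ active chains. Such a matching gives $h+3R$ batches, of which $R+j$ have length $K^+$ and $j$ have length $K^-$.

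To obtain $G$, add $R+h+1$ isolated jobs of length $K$. Add also $m-2$ groups of $c$ isolated jobs. Each group has $R+r$ jobs of length $K^+$ and $c-R-r$ of length $K$, so its total length is $T$. We show that the maximum load can be at most $T$ if and only if $H$ has a perfect matching with $r$ red edges.

Suppose such a matching exists. Outside the groups it gives $2c+1$ batches. Put $c+1$ of them on the first machine, namely the $r$ batches of length $K^-$ and $c+1-r$ of length $K$. Put the other $c$, of which $R+r$ have length $K^+$, on the second machine. Put one group on each remaining machine. All loads equal $T$.

Conversely, suppose all loads are at most $T$. The batches outside the groups then have total length at most
\[
2T=(2c+1)K+2R+r .
\]
At least $R$ of them have length $K^+$, and at most $2R$ have length $K^-$. If the matching were not perfect on $H'$, there would be at least $2c+2$ of them, of total length at least $(2c+2)K=2T+2r>2T$. So it is perfect on $H'$, say with $j$ active chains. The total length outside the groups is then $(2c+1)K+2R+j$, which gives $j\le r$.

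On the other hand, there are $mc+1$ batches in all, so some machine has at least $c+1$ of them. Its load is at least $(c+1)K-j$, which gives $j\ge r$.
\end{proof}

\begin{theorem}\label{thm:eth}
The problem $B2,\max|G,b=2,\#p\le k,s|C_{\max}$ is \textup{W[1]}-hard with parameter $k$, even when $G$ is bipartite and $s=0$. Under ETH, it has no deterministic algorithm with running time $L^{o(k)}$.
\end{theorem}

\begin{proof}
We reduce from bin packing with positive integer sizes $w_1,\dots,w_h$ and $d$ bins of capacity $C$, all written in unary. This problem is W[1]-hard with parameter $d$ \cite{JKMS}. Under ETH it cannot be solved in time $2^{o(h)}C^{o(d)}$, where $d$ is an arbitrarily large constant \cite[Theorem 1.1]{BDW}. After adding unit items, we may assume $\sum_jw_j=dC$. A packing is then an assignment in which every bin receives total size at least $C$.

Put $n_0=6d^2C+2h$ and $\xi=4n_0$. Define
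\[
K=\xi^d,\qquad K_i^{\pm}=K\pm\xi^{i-1}\quad(1\le i\le d).
\]
For each item $j$, create two jobs $u_j,v_j$ of length $K$. Join them by $d$ chains of $w_j$ blocks, where the $i$th chain uses the lengths $K_i^-,K,K_i^+$. The resulting graph $G_0$ has $n_0$ vertices. It is bipartite, because every chain has an odd number of edges.

A perfect matching of $G_0$ activates exactly one chain for each item, and so assigns the items to the bins. Every assignment arises in this way. The number of batches of length $K_i^-$ is the total size assigned to bin $i$. Since $K_i^++K_i^-=2K$, all perfect matchings give the same total length
\[
\Omega=\frac{n_0}{2}K+dC\sum_{i=1}^d\xi^{i-1}\le\frac{n_0}{2}K+n_0\xi^{d-1}.
\]
Any other matching gives total length at least $(n_0/2+1)(K-\xi^{d-1})$. This exceeds $\Omega$, because $K=4n_0\xi^{d-1}$.

Let $\tau=C\sum_iK_i^-$. Add an isolated job of length $\Omega-2\tau$, which is positive since $\Omega>3d^2CK$ and $\tau<dCK$. Put $T=\Omega-\tau$.

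If a packing exists, its matching has exactly $C$ batches of each length $K_i^-$. Put these batches and the isolated job on one machine, and all the rest on the other. Both loads equal $T$.

Conversely, suppose both loads are at most $T$. As $2T=\Omega+(\Omega-2\tau)$, the matching is perfect on $G_0$ and both loads equal $T$. The batches that share a machine with the isolated job thus have total length $\tau$. Let there be $t$ of them, with $t_i^{\pm}$ of length $K_i^{\pm}$. Then
\[
(t-dC)\,\xi^d+\sum_{i=1}^d(C+t_i^+-t_i^-)\,\xi^{i-1}=0 .
\]
All coefficients are integers of absolute value less than $\xi$, so they all vanish. Hence $t_i^-\ge C$ for every $i$, and the assignment is a packing.

The instance has at most $k=2d+2$ processing times and size $L=(dC)^{O(1)}$. This proves W[1]-hardness. A running time $L^{o(k)}$ would solve bin packing in time $C^{o(d)}$, up to a factor that depends only on $d$, contrary to ETH.
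\end{proof}

\section{Conclusion}

For identical batch machines of capacity two, the case of two processing times needs only $O(\log m)$ weighted matchings. Every fixed number of processing times can be handled in randomized polynomial time, also with binary multiplicities, which includes the case of three values raised in \cite{BB}. We have not given a deterministic polynomial algorithm for three values. By Theorem~\ref{thm:em}, finding one on two machines is the same task as finding one for \EM{}.

Two questions remain. One is whether a constant number of matching computations suffices for two processing times when $m$ is part of the input. The other is whether the exponent $O(k)$ of Theorem~\ref{thm:k} can be reached with multiplicities, where our exponent is a much larger function of $k$.

\end{document}
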